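# Stochastic subgradient projection with logarithmically many sampled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic composite convex problems with a possibly infinite family of randomly observed functional constraints. The stochastic subgradient projection method of Necoara and Singh draws $k$ constraints in $k$ iterations. Its error is of order $1/k$ for strongly convex objectives and, up to a logarithm, $1/\sqrt k$ for convex ones. Under their four assumptions, we show that replaying a small pool of constraints gives the same rates with exponentially fewer draws. If $\kappa$ is the condition number of the constraints, $O(\kappa\ln k)$ draws suffice in the strongly convex case, in any dimension, and this order is optimal. The convex case needs $O(\ln k\,\ln\ln k)$ draws. We also prove that $(\kappa+1)\ln(2n/\delta)$ draws determine the solution of a strongly convex problem in $\mathbb R^n$ exactly with probability $1-\delta$, while every method needs $(\kappa-1)\ln(n/(4\delta))$.

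## 1. Introduction

In robust learning and control, constraints often come from simulations or measurements. An algorithm then has two different costs: *drawing* a new constraint, and *evaluating* one that it already holds. Random feasibility methods make a new draw for each evaluation. We ask how many draws are really needed.

*Previous work.* Random feasibility steps were developed by Polyak (2001), Nedić (2011), Wang and Bertsekas (2016), and Nedić and Necoara (2019). Our starting point is the stochastic subgradient projection method (SSP) of Necoara and Singh (2022). In the notation of Section 2, Theorem 9 of their corrected arXiv version gives, for strongly convex objectives,
$$
\mathbb E\|\hat x_k-x^*\|^2=O\Big(\frac{\kappa B^2}{\mu^2k}\Big),\qquad
\mathbb E\,\mathrm{dist}^2(\hat x_k,\mathcal X)=O\Big(\frac{\kappa^2B^2}{\mu^2k^2}\Big).
$$
For convex objectives, their Theorem 7 bounds $\mathbb E[F(\hat x_k)-F^*]$ and $\mathbb E\,\mathrm{dist}^2(\hat x_k,\mathcal X)$ by $O(\ln k/\sqrt k)$. Both results use $k$ draws.

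The guarantees of Fercoq et al. (2019), Singh and Necoara (2024), and Rajoriya et al. (2025) also use polynomially many draws in $1/\varepsilon$ for accuracy $\varepsilon$. The same is true of Chakraborty and Nedić (2026), whose linear rate up to a tolerance $\varepsilon$ has contraction factor $1-O(\varepsilon)$. Müller et al. (2026) reuse recently violated constraints and report numerical gains, but leave the convergence analysis to future work.

The closest bounds on the number of draws come from random convex programming (Clarkson, 1995; Calafiore and Campi, 2006; Campi and Garatti, 2008). Under the assumptions below, an infeasible point violates a random constraint with probability at least $1/\kappa$. That theory therefore recovers the solution from $O(\kappa(n+\ln(1/\delta)))$ draws. This is linear in $n$, and it does not control the conditioning of the sampled problem. A logarithmic dependence on $n$ is known for linear equations, through matrix concentration (Tropp, 2012). Exact recovery from finite samples is also known for piecewise linear stochastic objectives (Shapiro and Homem-de-Mello, 2000).

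*Contributions.* We analyze SSP with replay (SSP-R). The table lists the costs of reaching $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$, with $T=B^2/(\mu^2\varepsilon)\ge2$. The upper bounds omit absolute constants and the lower-order effect of the starting point. The number $\theta$ describes the shape of the feasible set at $x^*$ and is always finite.

| Method | Objective samples | Constraints drawn | Expected constraint evaluations |
|---|---|---|---|
| SSP | $\kappa T$ | $\kappa T$ | $\kappa T$ |
| SSP-R, Theorem 10, case (a) | $T$ | $\kappa\ln(\theta T)$ | $\kappa\theta^2T$ |
| SSP-R, Theorem 10, case (b) | $T$ | $\kappa(n\ln2\kappa+\ln T)$ | $\kappa(T+n\ln 2\kappa)$ |
| Any method, Theorem 13 | | $\ge(\kappa-1)\ln(T/4)$ | |

The new feature is the number of constraints drawn. Saving objective samples by taking several feasibility steps is a known device. We also treat convex objectives (Theorem 11). For exact recovery, we reduce the dependence on the dimension from $n$ to $\ln n$, with a leading constant that is sharp for large $\kappa$ and $n/\delta$ (Theorems 12 and 13).

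The method must store the drawn constraints and evaluate them again. We do not reduce the number of evaluations, and the results are informative only when the constraint family is larger than the pool. We leave open whether $\theta^2$ can be removed in case (a).

*Content.* Section 2 states the assumptions. Section 3 gives the algorithm and its rates. Section 4 proves exact recovery and the lower bounds.

## 2. Problem formulation and assumptions

The problem is
$$
F^*=\min_{x\in\mathcal Y}\ F(x):=\mathbb E[f(x,\zeta)+g(x,\zeta)]
\quad\text{subject to}\quad h(x,\xi)\le0\quad\forall\xi\in\Omega_2, \tag{1}
$$
where $\mathcal Y\subseteq\mathbb R^n$ is closed and convex. The indices $\zeta$ and $\xi$ are sampled from distributions $\mathbf P_1$ and $\mathbf P_2$. The feasible set $\mathcal X$ and the optimal set $\mathcal X^*$ are nonempty.

We take $f,g,h$ to be jointly measurable, and finite and convex in $x\in\mathbb R^n$, with $f(x,\cdot)$ and $g(x,\cdot)$ integrable. The symbol $\nabla$ denotes a measurable subgradient selection. We write $F(x,\zeta)=f(x,\zeta)+g(x,\zeta)$ and $h_+=\max\{h,0\}$. The four assumptions are those of Necoara and Singh (2022).

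**Assumption 1.** There are $B,L\ge0$ such that $\mathbb E\|\nabla F(x,\zeta)\|^2\le B^2+L(F(x)-F^*)$ for every $x\in\mathcal Y$ and every selection.

**Assumption 2.** There is $\mu\ge0$ such that $F(y)\ge F(x)+\langle s,y-x\rangle+\frac\mu2\|y-x\|^2$ for all $x,y\in\mathcal Y$ and $s\in\partial F(x)$.

**Assumption 3.** All subgradients of all $h(\cdot,\xi)$ at points of $\mathcal Y$ have norm at most $B_h$, where $B_h>0$.

**Assumption 4.** There is $c>0$ such that $\mathrm{dist}^2(x,\mathcal X)\le c\,\mathbb E[h_+(x,\xi)^2]$ for all $x\in\mathcal Y$.

Put $\kappa=cB_h^2$, enlarging $c$ if necessary so that $\kappa\ge1$. The identity $\partial F(x)=\mathbb E\,\partial F(x,\zeta)$, Jensen's inequality, and Assumptions 1 and 3 give, for $x\in\mathcal Y$ and $s\in\partial F(x)$,
$$
\|s\|^2\le B^2+L(F(x)-F^*),\qquad h_+(x,\xi)\le B_h\,\mathrm{dist}(x,\mathcal X). \tag{2}
$$
For $y\in\mathcal X$, define
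$$
\theta(y)=1+\inf\Big\{\frac{\|x^\circ-y\|}{\rho}:\ x^\circ\in\mathcal X,\ \rho>0,\ \mathbb B(x^\circ,\rho)\cap\mathrm{aff}\,\mathcal X\subseteq\mathcal X\Big\}.
$$
This is finite because $\mathcal X$ has nonempty relative interior. It equals $1$ if $\mathcal X$ is affine, and it is bounded in $y$ if $\mathcal X$ is bounded.

The assumptions do not imply that a finite sample describes $\mathcal X$.

**Example 1** [Every finite sample misses part of the boundary]. Let $e_0,e_1,\dots\in\mathbb R^2$ be the unit vectors at angles $-\pi/2,\pi,\pi/2,\pi/3,\dots$. Let the set $\xi$ contain each index independently with probability $1/2$, and put $h(x,\xi)=\sup_{j\in\xi}(\langle e_j,x\rangle-1)_+$, with value $0$ if $\xi$ is empty. The set $\mathcal X$ lies in the disc of radius $\sqrt2$. Scaling $x$ into $\mathcal X$ gives $\mathrm{dist}(x,\mathcal X)\le\sqrt2\sup_j(\langle e_j,x\rangle-1)_+$. Thus Assumptions 3 and 4 hold with $B_h=1$ and $c=4$. Yet every finite sample almost surely misses infinitely many edges of $\mathcal X$.

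## 3. Stochastic subgradient projection algorithm with replay

For $x\in\mathcal Y$, denote the projected Polyak step by
$$
\mathcal P_\xi(x)=\Pi_{\mathcal Y}\Big(x-\frac{h_+(x,\xi)}{\|\nabla h(x,\xi)\|^2}\nabla h(x,\xi)\Big),
$$
with $\mathcal P_\xi(x)=x$ when $h(x,\xi)\le0$.

> **Algorithm 1 (SSP-R).** Choose $v_0\in\mathcal Y$, an even $m\ge2$, an integer $k\ge1$, a number $q\ge1$, and stepsizes $\alpha_j>0$.
>
> 1. Draw the *pool* $\xi_1,\dots,\xi_m$ from $\mathbf P_2$.
> 2. For $j=0,\dots,k-1$:
>    - Choose $\ell_j$ from the geometric distribution on $\{1,2,\dots\}$ with mean $q$.
>    - Starting at $v_j$, take $\ell_j$ Polyak steps with indices picked uniformly from the pool. Call the result $x_j$.
>    - Sample $\zeta_j\sim\mathbf P_1$ and set $v_{j+1}=\Pi_{\mathcal Y}\big(\mathrm{prox}_{\alpha_jg(\cdot,\zeta_j)}(x_j-\alpha_j\nabla f(x_j,\zeta_j))\big)$.
> 3. Starting at $v_k$, take $m$ Polyak steps with new draws from $\mathbf P_2$. Output the result $\hat x$.

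All random choices are independent. The algorithm draws $2m$ constraints. For $q=1$, Step 2 is SSP with relaxation parameter $\beta=1$, run on the pool. Random numbers of feasibility steps appear in Chakraborty and Nedić (2026), and geometric inner loops in Lei and Jordan (2017).

We measure violation of the pool by
$$
H(x)=\Big(\frac1m\sum_{i=1}^mh_+(x,\xi_i)^2\Big)^{1/2},
$$
which is $B_h$-Lipschitz on $\mathcal Y$. Lemma 5 and Lemma 6(i) are known estimates, found in Necoara and Singh (2022). We include their short proofs.

**Lemma 5.** *Under Assumption 1, every $x^*\in\mathcal X^*$ satisfies*
$$
\mathbb E_{\zeta_j}\|v_{j+1}-x^*\|^2\le\|x_j-x^*\|^2-\alpha_j(2-\alpha_jL)(F(x_j)-F^*)+\alpha_j^2B^2 .
$$

*Proof.* Drop the index $j$ and let $u$ be the proximal point. Strong convexity of the proximal subproblem gives
$$
\|u-x^*\|^2\le\|x-x^*\|^2-\|u-x\|^2+2\alpha\big[\langle\nabla f(x,\zeta),x^*-u\rangle+g(x^*,\zeta)-g(u,\zeta)\big].
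$$
By convexity, the bracket is at most $F(x^*,\zeta)-F(x,\zeta)+\langle\nabla F(x,\zeta),x-u\rangle$. Now use $2\alpha\langle a,b\rangle-\|b\|^2\le\alpha^2\|a\|^2$, nonexpansiveness of $\Pi_{\mathcal Y}$, and Assumption 1. ∎

**Lemma 6.** *Let Assumptions 3 and 4 hold, and let $x\in\mathcal Y$ and $y\in\mathcal X$.*

*(i) We have $\|\mathcal P_\xi(x)-y\|\le\|x-y\|$. For a new draw $\xi\sim\mathbf P_2$,*
$$\mathbb E\,\mathrm{dist}^2(\mathcal P_\xi(x),\mathcal X)\le(1-1/\kappa)\,\mathrm{dist}^2(x,\mathcal X).$$

*(ii) Put $\eta=q/(4B_h^2)$. Conditionally on the pool and on $v_j$,*
$$\mathbb E\big[\|x_j-y\|^2+\eta H(x_j)^2\big]\le\|v_j-y\|^2 .$$

*Proof.* Let $x^+=\mathcal P_\xi(x)$ and $p=h_+(x,\xi)/\|\nabla h(x,\xi)\|$, with $p=0$ if $h(x,\xi)\le0$. The subgradient inequality and Assumption 3 give
$$
\|x^+-y\|^2\le\|x-y\|^2-p^2,\qquad\|x^+-x\|\le p,\qquad h_+(x,\xi)\le B_hp .
$$
The first claim of (i) is immediate. The second follows from Assumption 4 with $y=\Pi_{\mathcal X}(x)$.

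If $\xi$ is uniform on the pool, then $H(x)^2\le B_h^2\,\mathbb Ep^2$ and $H(x^+)\le H(x)+B_hp$. Hence $\mathbb EH(x^+)^2\le4B_h^2\,\mathbb Ep^2$. An infinite chain $z_0=v_j,z_1,\dots$ of such steps therefore satisfies
$$
\mathbb E\|z_l-y\|^2+\frac{\mathbb EH(z_l)^2}{4B_h^2}\le\mathbb E\|z_{l-1}-y\|^2 .
$$
Multiply by $\mathbb P(\ell_j\ge l)=q\,\mathbb P(\ell_j=l)$ and sum over $l\ge1$. Since $\ell_j$ is independent of the chain, this gives (ii). ∎

### 3.1 Multipliers for the sampled constraints

By Example 1, $H$ need not control the distance to $\mathcal X$. We show that it does control any one fixed normal direction, which is all that the convergence proof needs.

In this subsection Assumptions 3 and 4 hold. Fix $y\in\mathcal X$ independently of the pool, and translate so that $y=0$. Define
$$
\mathcal N=N_{\mathcal X}(0),\qquad\mathcal L=(\mathrm{span}\,\mathcal X)^\perp,\qquad\mathcal N_0=\mathcal N\cap\mathcal L^\perp .
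$$
Then $\mathcal N=\mathcal L+\mathcal N_0$, and $\mathcal N_0$ is a closed convex cone containing no line. Such a cone is generated by its extreme rays (Rockafellar, 1970, Theorem 18.5). By Carathéodory's theorem, each $\nu\in\mathcal N$ can be written as
$$
\nu=\nu_0+\nu_1+\dots+\nu_b,\qquad b\le n-\dim\mathcal L, \tag{3}
$$
where $\nu_0\in\mathcal L$ and $\nu_1,\dots,\nu_b$ span extreme rays of $\mathcal N_0$.

For $x^\circ,\rho$ as in the definition of $\theta$ and $j\ge1$, the point $x^\circ+\rho\nu_j/\|\nu_j\|$ is feasible. Thus $\rho\|\nu_j\|\le-\langle\nu_j,x^\circ\rangle$. Summing, and using $\nu_0\perp x^\circ$ and $\|\nu_0\|\le\|\nu\|$, we obtain
$$
\sum_{j=0}^b\|\nu_j\|\le\theta(y)\|\nu\|. \tag{4}
$$

Let $\varphi(d,\xi)=\max\{\langle a,d\rangle:a\in\partial h_+(0,\xi)\}$ be the directional derivative of $h_+(\cdot,\xi)$ at $0$. It is nonnegative, sublinear and $B_h$-Lipschitz in $d$, and $\varphi(x,\xi)\le h_+(x,\xi)$.

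Part (i) of the next lemma is a dual form of the error bound, in the spirit of Bauschke, Borwein and Li (1999). Part (ii) is the main observation. Modulo $\mathcal L$, an extreme normal can be an average only of its own multiples, so a fixed fraction of the constraints must contain it.

**Lemma 7.** *Let $e\in\mathcal N$ be a unit vector.*

*(i) There are measurable $\lambda_e(\xi)\ge0$ and $w_e(\xi)\in\mathcal N$ with $\mathbb Ew_e=e$, $\mathbb E\|w_e-e\|^2\le\kappa$ and $\mathbb E\lambda_e^2\le c$, such that almost surely*
$$
\langle w_e(\xi),x\rangle\le\lambda_e(\xi)\,h_+(x,\xi)\qquad\forall x\in\mathcal Y. \tag{5}
$$

*(ii) If $e\in\mathcal L$ or $e$ spans an extreme ray of $\mathcal N_0$, then almost surely $w_e=te+u$ with $t(\xi)\ge0$ and $u(\xi)\in\mathcal L$, where*
$$
\mathbb Et=1,\qquad\mathbb Et^2\le\kappa+1,\qquad\mathbb Eu=0,\qquad\mathbb E\|u\|^2\le\kappa .
$$

*Proof.* (i) Consider the square-integrable pairs $(\lambda,a)$ with $\mathbb E\lambda^2\le c$ such that, almost surely, $\|a\|\le B_h\lambda$ and $\langle a,x\rangle\le\lambda h_+(x,\xi)$ for all $x\in\mathcal Y$. They form a closed bounded convex subset of a Hilbert space, which is weakly compact. Hence the set $M$ of the means $\mathbb Ea$ is compact and convex.

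We claim that $e\in M+N_{\mathcal Y}(0)$. Otherwise, separation gives $d\in\mathrm{cl\,cone}\,\mathcal Y$ with $\langle e,d\rangle>\max_{z\in M}\langle z,d\rangle$. By continuity and scaling, we may take $d\in\mathcal Y$. For $0<\tau\le1$,
$$
\langle e,\tau d\rangle\le\mathrm{dist}(\tau d,\mathcal X)\le\big(c\,\mathbb Eh_+(\tau d,\xi)^2\big)^{1/2}.
$$
Divide by $\tau$ and let $\tau\downarrow0$. Dominated convergence gives $\langle e,d\rangle\le\sqrt c\,\sigma$, where $\sigma=(\mathbb E\varphi(d,\xi)^2)^{1/2}$.

Choose measurably $a_0\in\partial h_+(0,\xi)$ with $\langle a_0,d\rangle=\varphi(d,\xi)$. Put $\lambda=\sqrt c\,\varphi(d,\xi)/\sigma$, or $\lambda=0$ if $\sigma=0$. The pair $(\lambda,\lambda a_0)$ is admissible and $\langle\mathbb E[\lambda a_0],d\rangle=\sqrt c\,\sigma$. This contradicts the separation.

Thus some admissible pair has $e-\mathbb Ea\in N_{\mathcal Y}(0)$. Set $\lambda_e=\lambda$ and $w_e=a+e-\mathbb Ea$. Then (5) holds, and $\mathbb E\|w_e-e\|^2\le\mathbb E\|a\|^2\le\kappa$. Restricting (5) to $\mathcal X$ shows that $w_e\in\mathcal N$.

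(ii) Let $w'$ be the projection of $w_e$ onto $\mathcal L^\perp$. It takes values in $\mathcal N_0$. For every event $A$, the vectors $\mathbb E[1_Aw']$ and $\mathbb E[1_{A^c}w']$ lie in $\mathcal N_0$ and add up to the projection of $e$.

If $e\in\mathcal L$, both vectors vanish because $\mathcal N_0$ contains no line. So $w'=0$ almost surely, and we take $t=1$ and $u=w_e-e$.

If $e$ is extreme, both vectors are nonnegative multiples of $e$. Since $A$ is arbitrary, $w'=te$ with $t\ge0$ almost surely. Take $u=w_e-w'$. The moment claims follow from the orthogonal decomposition $w_e-e=(t-1)e+u$. ∎

Components in $\mathcal L$ are removed by a dual analogue of the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009).

**Lemma 8.** *Let $r_0\in\mathcal L$ be fixed, and let $\xi_1,\dots,\xi_s$ be independent draws. There are random $\gamma_i\ge0$ and $r_s\in\mathcal L$ such that*
$$
\langle r_0-r_s,x\rangle\le\sum_{i=1}^s\gamma_ih_+(x,\xi_i)\qquad\forall x\in\mathcal Y,
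$$
$$
\mathbb E\|r_s\|^2\le\mathrm e^{-s/(\kappa+1)}\|r_0\|^2,\qquad\mathbb E\sum_{i=1}^s\gamma_i^2\le\frac{c\|r_0\|^2}{\kappa+1}.
$$

*Proof.* We may assume $\mathcal L\ne\{0\}$. Put $K=\kappa+1$, so that $\mathbb E\|w_e\|^2\le K$. Since $1-1/K<\mathrm e^{-1/K}$, there is $\omega\in(0,1)$ with $1-\omega^2/K\le\mathrm e^{-1/K}$. Fix a finite list of unit vectors in $\mathcal L$ such that every $r\in\mathcal L$ has $\langle e,r\rangle\ge\omega\|r\|$ for some listed $e$.

Given $r_{i-1}$, take the first such $e$ and set
$$
p_i=\langle e,r_{i-1}\rangle,\qquad r_i=r_{i-1}-\frac{p_i}{K}w_e(\xi_i),\qquad\gamma_i=\frac{p_i}{K}\lambda_e(\xi_i).
$$
Lemma 7(ii) gives $r_i\in\mathcal L$, and summing (5) gives the first claim. Conditionally on the past,
$$
\mathbb E\|r_i\|^2\le\|r_{i-1}\|^2-p_i^2/K\le\mathrm e^{-1/K}\|r_{i-1}\|^2,\qquad\mathbb E\gamma_i^2\le cp_i^2/K^2 .
$$
Iterating proves the second claim. Telescoping gives $\sum_i\mathbb Ep_i^2\le K\|r_0\|^2$, which proves the third. ∎

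From now on, $(\Theta,\delta_m)$ denotes either of the pairs
$$
\text{(a)}\quad\Theta=\theta(y),\quad\delta_m=5\Theta^2\mathrm e^{-m/(32\kappa)};\qquad\quad
\text{(b)}\quad\Theta=1,\quad\delta_m=(15\kappa)^n\mathrm e^{-m/(8\kappa)}. \tag{6}
$$

**Lemma 9.** *For each $\nu\in\mathcal N$ and either pair in (6), there are nonnegative functions $\Lambda,R$ of the pool such that, almost surely,*
$$
\langle\nu,x\rangle\le\Lambda H(x)+R\|x\|\qquad\forall x\in\mathcal Y, \tag{7}
$$
*with $\mathbb E\Lambda^2\le16c\,\Theta^2\|\nu\|^2$ and $\mathbb ER^2\le\delta_m\|\nu\|^2$.*

*Proof. Case (a).* Inequalities of the form (7) can be added. By (3), (4) and Minkowski's inequality, it suffices to treat a unit vector $e$ as in Lemma 7(ii), and to prove
$$\mathbb E\Lambda^2\le16c,\qquad\mathbb ER^2\le5\mathrm e^{-m/(32\kappa)}.$$
Let $s=m/2$. If $s<\kappa$, take $\Lambda=0$ and $R=1$. Assume now that $s\ge\kappa$.

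Let $\bar w,\bar t,\bar u$ be the averages of $w_e,t,u$ over the first $s$ draws. Then $\bar te=\bar w-\bar u$ and $\mathbb E\|\bar u\|^2\le\kappa/s$. Condition on these draws and apply Lemma 8 to $r_0=-\bar u$ and the other $s$ draws. Together with (5), this gives
$$
\bar t\,\langle e,x\rangle\le\sum_{i=1}^m\gamma_ih_+(x,\xi_i)+\|r_s\|\,\|x\|\qquad\forall x\in\mathcal Y,
$$
where $\gamma_i=\lambda_e(\xi_i)/s$ for $i\le s$, and
$$
\mathbb E\sum_{i=1}^m\gamma_i^2\le\frac cs+\frac c{\kappa+1}\cdot\frac\kappa s\le\frac{4c}m,\qquad\mathbb E\|r_s\|^2\le\mathrm e^{-s/(\kappa+1)} .
$$
Since $t\ge0$, we have $\mathbb E\mathrm e^{-zt}\le\exp(-z+z^2(\kappa+1)/2)$ for $z\ge0$. Markov's inequality with $z=1/(2(\kappa+1))$ gives
$$\mathbb P(\bar t<1/2)\le\mathrm e^{-s/(8(\kappa+1))}\le\mathrm e^{-m/(32\kappa)}.$$
Set $\Lambda=2(m\sum_i\gamma_i^2)^{1/2}$. Set $R=2\|r_s\|$ if $\bar t\ge1/2$, and $R=1$ otherwise. Cauchy–Schwarz gives (7), and both moment bounds follow.

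*Case (b).* We may assume $\|\nu\|=1$. If $m<n$, then $\delta_m\ge1$ and $(\Lambda,R)=(0,1)$ works. So let $m\ge n$, and define
$$S=\{d\in\mathrm{cl\,cone}\,\mathcal Y:\langle\nu,d\rangle=1\}.$$
We first show that
$$
\mathbb E\min\{\varphi(d,\xi)^2/B_h^2,\,1\}\ge1/\kappa\qquad\forall d\in S. \tag{8}
$$
If $d\in S$, $\tau>0$ and $\tau d\in\mathcal Y$, then $\mathrm{dist}(\tau d,\mathcal X)\ge\tau$. Hence (2) gives
$$
\min\Big\{\frac{h_+(\tau d,\xi)^2}{\tau^2B_h^2},1\Big\}\ge\frac{h_+(\tau d,\xi)^2}{B_h^2\,\mathrm{dist}^2(\tau d,\mathcal X)} .
$$
The right side has mean at least $1/\kappa$. Letting $\tau\downarrow0$ proves (8) on a dense subset of $S$, and continuity extends it to $S$.

Introduce independent standard exponential variables $E_1,\dots,E_m$ and the closed convex sets
$$S_i=\{d\in S:\varphi(d,\xi_i)^2\le B_h^2E_i\}.$$
By (8) and $1-\mathrm e^{-z}\ge\frac12\min\{z,1\}$, each fixed point lies in $S_i$ with probability at most $1-1/(2\kappa)$.

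We now use the compression argument of Calafiore and Campi (2006). Suppose that $\bigcap_iS_i$ is nonempty, with least-norm point $d^*$. Apply Helly's theorem to the sets $S_i$ and the open ball $\{\|d\|<\|d^*\|\}$. It shows that $d^*$ is the least-norm point of $\bigcap_{i\in I}S_i$ for some $I$ of size $n$. For fixed $I$, that point is independent of the remaining sets. Therefore
$$
\mathbb P\Big(\bigcap_iS_i\ne\emptyset\Big)\le\binom mn\mathrm e^{-(m-n)/(2\kappa)}\le\Big(\frac{5m}n\Big)^n\mathrm e^{-m/(2\kappa)} .
$$
Let $\mathcal A$ be the event that some $d\in S$ satisfies $\frac1m\sum_i\varphi(d,\xi_i)^2<1/(4c)$. Given a pool in $\mathcal A$, such a $d$ lies in every $S_i$ with probability $\exp(-\sum_i\varphi(d,\xi_i)^2/B_h^2)\ge\mathrm e^{-m/(4\kappa)}$. Consequently,
$$
\mathbb P(\mathcal A)\le(5m/n)^n\mathrm e^{-m/(4\kappa)}\le(15\kappa)^n\mathrm e^{-m/(8\kappa)},
$$
where the last step uses $z\le\mathrm e^{z-1}$ at $z=m/(8\kappa n)$.

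Outside $\mathcal A$, take $x\in\mathcal Y$ with $\langle\nu,x\rangle>0$. Then $x/\langle\nu,x\rangle\in S$, so $H(x)^2\ge\langle\nu,x\rangle^2/(4c)$. Thus $\Lambda=2\sqrt c$ and $R=1_{\mathcal A}$ satisfy (7). ∎

### 3.2 Convergence analysis: strongly convex objective function

We can now prove the main result.

**Theorem 10.** *Let Assumptions 1–4 hold with $\mu>0$, and let $x^*$ solve (1). Run SSP-R with*
$$\alpha_j=\frac8{\mu(j+k_0)},\qquad k_0=\max\{4,8L/\mu\}.$$
*For either pair in (6), taken at $y=x^*$,*
$$
\mathbb E\|\hat x-x^*\|^2\le\mathcal E:=\frac{k_0^2\|v_0-x^*\|^2}{k^2}+\frac{64B^2}{\mu^2k}\Big(1+\frac{128\kappa\Theta^2}q\Big)+\frac{8B^2\delta_m}{\mu^2},
$$
$$
\mathbb E\,\mathrm{dist}^2(\hat x,\mathcal X)\le\mathrm e^{-m/\kappa}\,\mathcal E .
$$

*Proof.* Translate so that $x^*=0$. Optimality gives $\nu\in N_{\mathcal X}(0)$ with $-\nu\in\partial F(0)$, and $\|\nu\|\le B$ by (2). Take $\Lambda,R$ from Lemma 9. For $x\in\mathcal Y$, Assumption 2 and (7) give
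$$
F(x)-F^*\ge\frac\mu2\|x\|^2-\Lambda H(x)-R\|x\|\ge\frac\mu4\|x\|^2-\Lambda H(x)-\frac{R^2}\mu. \tag{9}
$$
Condition on the pool, and put $V_j=\mathbb E\|v_j\|^2$ and $t_j=j+k_0$. Since $\alpha_jL\le1$, we have $\alpha_j\le\alpha_j(2-\alpha_jL)\le2\alpha_j$. Lemma 5 and (9) yield
$$
V_{j+1}\le\Big(1-\frac2{t_j}\Big)\mathbb E\|x_j\|^2+2\alpha_j\Lambda\,\mathbb EH(x_j)+\alpha_j^2B^2+\frac{2\alpha_jR^2}\mu .
$$
Use $2\alpha_j\Lambda H\le\frac\eta2H^2+2\alpha_j^2\Lambda^2/\eta$, then $1-2/t_j\ge1/2$, and then Lemma 6(ii). With $W=B^2+8B_h^2\Lambda^2/q$, we get
$$
V_{j+1}\le\Big(1-\frac2{t_j}\Big)V_j+\alpha_j^2W+\frac{2\alpha_jR^2}\mu .
$$
Let $A_j=(t_j-1)(t_j-2)$. Multiplying by $A_{j+1}=t_j(t_j-1)$ gives
$$
A_{j+1}V_{j+1}\le A_jV_j+\frac{64W}{\mu^2}+\frac{8R^2}{\mu^2}(A_{j+1}-A_j).
$$
Sum over $j<k$, and use $A_0\le k_0^2$ and $A_k\ge k^2$:
$$
V_k\le\frac{k_0^2V_0}{k^2}+\frac{64W}{\mu^2k}+\frac{8R^2}{\mu^2}.
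$$
Averaging over the pool and applying Lemma 9 gives $\mathbb E\|v_k\|^2\le\mathcal E$. Lemma 6(i), applied to the $m$ steps in Step 3, now proves both claims. ∎

Take $q=1$, so that an iteration costs the same as in SSP.

- If $m\ge8\kappa(n\ln15\kappa+\ln k)$, case (b) gives the leading term $O(\kappa B^2/(\mu^2k))$. This is the bound of Necoara and Singh up to an absolute constant.
- If only $m\ge32\kappa\ln k$, case (a) gives $O(\kappa\theta(x^*)^2B^2/(\mu^2k))$. This pool size involves neither $n$ nor $\theta$.

In both cases the feasibility error is $O(k^{-9})$, by the usual linear convergence of Step 3. If $\kappa$ is unknown, a pool of size about $\ln^2k$ works for all large $k$. The table in Section 1 follows by taking $q=\kappa\Theta^2$ and making $\delta_m$ a small multiple of $1/T$.

### 3.3 Convergence analysis: convex objective function

When $\mu=0$, an approximate solution of the sampled problem need not be close to a point fixed in advance. We therefore solve a short sequence of regularized problems. This follows the iterative localization idea of Feldman, Koren and Talwar (2020), here with doubly exponential weights.

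Let $z_0\in\mathcal Y$ and $D\ge\mathrm{dist}(z_0,\mathcal X^*)$. Put $G=B+LD$, fix $0<\varepsilon\le GD$, and in this subsection let $T=(GD/\varepsilon)^2$. Define
$$
a_j=\min\{2^{\,2^j+2j-4},\,T\},\qquad\mu_j=a_j\varepsilon/D^2,\qquad k_j=\lceil k/2^j\rceil .
$$
Let $J\ge1$ be the first index with $a_J=T$. Then $J\le2+\log_2(1+\log_2T)$.

For $j=1,\dots,J$, let $z_j$ be the output of SSP-R for the objective
$$F_j(x)=F(x)+\frac{\mu_j}2\|x-z_{j-1}\|^2,$$
with the quadratic added to $f$. This run starts at $z_{j-1}$, draws a new pool, and performs $k_j$ iterations. It uses the stepsizes of Theorem 10 for the constants $\mu_j$ and $L_j=2L+16\mu_j$.

**Theorem 11.** *Let Assumptions 1, 3 and 4 hold. Use pair (b) in (6), or pair (a) with $\Theta=\sup_{y\in\mathcal X}\theta(y)$ if this is finite. There is an absolute constant $C$ such that, whenever $k\ge C(1+\kappa\Theta^2/q)T$ and $\delta_m\le1/k$,*
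$$
\mathbb E|F(z_J)-F^*|\le2\varepsilon,\qquad\mathbb E\,\mathrm{dist}^2(z_J,\mathcal X)\le\mathrm e^{-m/\kappa}\frac{\varepsilon^2}{16G^2}.
$$
*The procedure uses at most $k+J$ objective samples and draws $2mJ$ constraints.*

*Proof.* Let $y_j$ minimize $F_j$ over $\mathcal X$, and put $\Delta_j=F_j(y_j)-F^*$. Both $F(y_j)-F^*$ and $\frac{\mu_j}2\|y_j-z_{j-1}\|^2$ lie in $[0,\Delta_j]$. Evaluating $F_1$ at $\Pi_{\mathcal X^*}(z_0)$ and $F_{j+1}$ at $y_j$ gives
$$
\Delta_1\le\varepsilon/2,\qquad\Delta_{j+1}\le\Delta_j+\frac{\mu_{j+1}}2\|z_j-y_j\|^2. \tag{10}
$$

We first verify Assumption 1 for $F_j$, conditionally on $z_{j-1}$. By (2), any $s\in\partial F_j(y_j)$ satisfies $\|s\|^2\le2B^2+(2L+4\mu_j)\Delta_j$. Strong convexity gives
$$\mu_j^2\|x-y_j\|^2\le4\mu_j(F_j(x)-F_j(y_j))+4\|s\|^2 .$$
Hence, for $x\in\mathcal Y$,
$$
\begin{aligned}
\mathbb E\|\nabla F_j(x,\zeta)\|^2&\le2B^2+2L(F(x)-F^*)+4\mu_j^2\|x-y_j\|^2+8\mu_j\Delta_j\\
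&\le34B^2+(34L+72\mu_j)\Delta_j+L_j\big(F_j(x)-F_j(y_j)\big).
\end{aligned}
$$
In run $j$ we have $k_0=128+16L/\mu_j$ and $L/\mu_j\le\sqrt T/a_j$. Also $a_j\ge2^{j-1}$ for $j<J$, $a_J=T$, and $k\ge T$. Thus $(L/\mu_j)^2\le2k_j$, so $k_0^2=O(k_j)$. The bound $\mathcal E_j$ of Theorem 10 for this run therefore satisfies
$$
\mathcal E_j\le C_1\Big(1+\frac{\kappa\Theta^2}q\Big)\frac{B^2+(L+\mu_j)\Delta_j}{\mu_j^2k_j}
$$
for an absolute constant $C_1\ge1$. Take $C=192C_1$.

We show by induction that $\mathbb E\Delta_j\le(1-2^{-j})\varepsilon$. This holds for $j=1$. If it holds for $j$, then $B^2+(L+\mu_j)\varepsilon\le3G^2$ gives
$$
\mathbb E\|z_j-y_j\|^2\le\mathbb E\mathcal E_j\le\frac{2^jD^2}{64a_j^2}. \tag{11}
$$
For $j<J$ we have $a_{j+1}/a_j^2\le2^{6-2j}$. So the increment in (10) has mean at most $2^{-j-1}\varepsilon$, which completes the induction.

Since $2^J\le4T$, inequality (11) gives $\mathbb E\mathcal E_J\le\varepsilon^2/(16G^2)$. The feasibility claim follows from Theorem 10.

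For the objective, put $r=\|z_J-y_J\|$ and $d=F(z_J)-F(y_J)$. Apply (2) at $z_J$ if $d\ge0$, and at $y_J$ otherwise. In both cases $d^2\le(B^2+L\Delta_J+L|d|)r^2$, so $|d|\le(B^2+L\Delta_J)^{1/2}r+Lr^2$. By Cauchy–Schwarz and $L\varepsilon\le G^2$,
$$
\mathbb E|F(z_J)-F^*|\le\mathbb E\Delta_J+\mathbb E|d|\le\varepsilon+\frac{\sqrt2}4\varepsilon+\frac\varepsilon{16}\le2\varepsilon .\qquad\blacksquare
$$

For every fixed problem, this is an $O(1/\sqrt k)$ bound on the absolute objective error, obtained from $O(\ln k\,\ln\ln k)$ draws. The objective bound of Necoara and Singh is one-sided and does not involve $\kappa$. Ours is two-sided, and it is free of $\kappa$ when $q\ge\kappa\Theta^2$.

## 4. Exact recovery and lower bounds

Let $\mathcal X_m=\{x\in\mathcal Y:h(x,\xi_i)\le0,\ i=1,\dots,m\}$, where $m$ is now any positive integer. This set may always differ from $\mathcal X$, but a small sample already preserves a given minimizer.

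**Theorem 12.** *Let Assumptions 3 and 4 hold. Fix a finite convex function $F$ and a minimizer $x^*$ of $F$ over $\mathcal X$. Then*
$$
\mathbb P\big(x^*\text{ minimizes }F\text{ over }\mathcal X_m\big)\ge1-2n\,\mathrm e^{-m/(\kappa+1)} .
$$
*In particular, if $F$ is strongly convex on $\mathcal Y$ and $m\ge(\kappa+1)\ln(2n/\delta)$, then $x^*$ is the unique solution of the sampled problem with probability at least $1-\delta$.*

*Proof.* Translate so that $x^*=0$, and use the notation of Section 3.1. Choose $\nu\in\mathcal N$ with $-\nu\in\partial F(0)$, and decompose it as in (3). It suffices to show that $\nu$ lies in the closed convex cone $\mathcal C=N_{\mathcal X_m}(0)$.

We first test whether $\mathcal L\subseteq\mathcal C$ with a Gaussian vector, as in the theory of statistical dimension (Amelunxen et al., 2014). In Lemma 8, $r_0-r_m\in\mathcal C\cap\mathcal L$. For an independent standard Gaussian vector $Z$ in $\mathcal L$, it follows that
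$$
\mathbb E\,\mathrm{dist}^2(Z,\mathcal C\cap\mathcal L)\le(\dim\mathcal L)\,\mathrm e^{-m/(\kappa+1)} .
$$
If $\mathcal C\cap\mathcal L\ne\mathcal L$, this cone lies in a half-space of $\mathcal L$ whose boundary contains $0$. The conditional mean squared distance is then at least $1/2$. Hence
$$\mathbb P(\mathcal L\not\subseteq\mathcal C)\le2(\dim\mathcal L)\,\mathrm e^{-m/(\kappa+1)}.$$

Next fix $j\ge1$, and apply Lemma 7(ii) to $e=\nu_j/\|\nu_j\|$. Cauchy–Schwarz gives $\mathbb P(t>0)\ge1/(\kappa+1)$. So, except with probability $\mathrm e^{-m/(\kappa+1)}$, some draw has $t(\xi_i)>0$. By (5), $t(\xi_i)e+u(\xi_i)\in\mathcal C$. If also $\mathcal L\subseteq\mathcal C$, then $\nu_j\in\mathcal C$.

There are at most $n-\dim\mathcal L$ such indices $j$. A union bound completes the proof. ∎

The theorem also applies to any algorithm that accesses $\mathcal X$ only through $k$ exact projections, even at adaptively chosen points. Replacing $\Pi_{\mathcal X}$ by $\Pi_{\mathcal X_m}$ leaves its whole run unchanged with probability at least $1-2nk\,\mathrm e^{-m/(\kappa+1)}$. To see this, apply Theorem 12 to $\|\cdot-z\|^2$ for each query $z$ of the run that uses $\Pi_{\mathcal X}$. Those queries are independent of the pool.

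Our last result shows that the logarithms are necessary, even with unlimited computation.

**Theorem 13.** *Let $\kappa>1$, $n\ge1$ and $B,\mu>0$. There is a family of problems on $\mathbb R^n$, with a common deterministic objective, satisfying Assumptions 1–4 with $L=2\mu$, $B_h=1$ and $c=\kappa$, for which the following holds. Consider any randomized method that learns about the constraints only through $m$ independent draws, each of which it may inspect completely. Put $p=(1-1/\kappa)^m$. Each of the inequalities*
$$
\mathbb E\|\hat x-x^*\|^2\ge\frac{B^2p}{4\mu^2},\qquad
\mathbb P\Big(\|\hat x-x^*\|<\frac B{2\mu\sqrt n}\Big)\le\mathrm e^{-np/2}
$$
*holds for some problem in the family. If $n=1$, some problem also has $\mathbb E|F(\hat x)-F^*|\ge B^2p/(4\mu)$.*

*Proof.* Let $\mathcal Y=\mathbb R^n$, $a=B/(\mu\sqrt n)$ and $F(x)=\frac\mu2\|x-a\mathbf 1\|^2$. Let the set $\xi$ contain each of $1,\dots,n$ independently with probability $1/\kappa$. For $A\subseteq\{1,\dots,n\}$, define
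$$
h^A(x,\xi)=\Big(\sum_{j\in A\cap\xi}(x_j)_+^2\Big)^{1/2}.
$$
These functions are convex and $1$-Lipschitz. The feasible set is $\{x:x_j\le0\ \forall j\in A\}$, and $\mathbb Eh^A(x,\xi)^2=\mathrm{dist}^2(x,\mathcal X)/\kappa$. The solution has $x_j^*=0$ for $j\in A$ and $x_j^*=a$ otherwise. Moreover,
$$\|\nabla F(x)\|^2=2\mu(F(x)-F^*)+\mu^2a^2|A|\le B^2+2\mu(F(x)-F^*).$$
Thus all four assumptions hold.

Choose $A$ uniformly at random, and reveal both $\xi_i$ and $A\cap\xi_i$ to the method. Let $U$ be the set of coordinates that belong to no $\xi_i$. Its size is binomial with parameters $n$ and $p$. Given the observations, the coordinates $x_j^*$, $j\in U$, are independent and uniform on $\{0,a\}$.

Each of them contributes at least $a^2/4$ to the conditional mean squared error. The average error is therefore at least $npa^2/4=B^2p/(4\mu^2)$.

An open ball of radius $a/2$ contains at most one candidate solution. The average success probability is therefore at most $\mathbb E\,2^{-|U|}=(1-p/2)^n\le\mathrm e^{-np/2}$.

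Finally, let $n=1$. With probability $p$ the coordinate is unobserved, and $F^*$ is then conditionally uniform on $\{0,B^2/(2\mu)\}$. This gives the last claim. ∎

Note that $p\ge\mathrm e^{-m/(\kappa-1)}$. Mean squared error $\varepsilon$ therefore requires
$$m\ge(\kappa-1)\ln\frac{B^2}{4\mu^2\varepsilon}.$$
For $\kappa\ge2$ and $\varepsilon\to0$, the number of draws is thus optimal up to an absolute factor in Theorem 10, and up to a factor $O(\ln\ln(1/\varepsilon))$ in Theorem 11.

Exact recovery with probability $1-\delta\ge1/2$ requires $np\le4\delta$. Together with Theorem 12, this places its worst-case sample complexity between
$$
(\kappa-1)\ln\frac n{4\delta}\qquad\text{and}\qquad\Big\lceil(\kappa+1)\ln\frac{2n}\delta\Big\rceil .
$$

## References

- D. Amelunxen, M. Lotz, M. McCoy and J. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Information and Inference, 3, 2014.
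- H. Bauschke, J. Borwein and W. Li, *Strong conical hull intersection property, bounded linear regularity, Jameson's property (G), and error bounds in convex optimization*, Mathematical Programming, 86, 1999.
- G. Calafiore and M. Campi, *The scenario approach to robust control design*, IEEE Transactions on Automatic Control, 51, 2006.
- M. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM Journal on Optimization, 19, 2008.
- A. Chakraborty and A. Nedić, *Randomized feasibility methods for constrained optimization with adaptive step sizes*, ICML, 2026; arXiv:2601.20076.
- K. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM, 42, 1995.
- V. Feldman, T. Koren and K. Talwar, *Private stochastic convex optimization: optimal rates in linear time*, STOC, 2020.
- O. Fercoq, A. Alacaoglu, I. Necoara and V. Cevher, *Almost surely constrained convex optimization*, ICML, 2019.
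- L. Lei and M. Jordan, *Less than a single pass: stochastically controlled stochastic gradient*, AISTATS, 2017.
- E. Müller, N. Dimitrieski, M.-A. Belabbas and C. Ebenbauer, *Adaptive constraint sampling for stochastic gradient methods in constrained optimization*, arXiv:2611.17076, 2026.
- I. Necoara and N. K. Singh, *Stochastic subgradient for composite convex optimization with functional constraints*, Journal of Machine Learning Research, 23(265), 2022; corrected version, arXiv:2204.08204.
- A. Nedić, *Random algorithms for convex minimization problems*, Mathematical Programming, 129, 2011.
- A. Nedić and I. Necoara, *Random minibatch subgradient algorithms for convex problems with functional constraints*, Applied Mathematics and Optimization, 80, 2019.
- B. Polyak, *Random algorithms for solving convex inequalities*, Studies in Computational Mathematics, 8, 2001.
- V. Rajoriya, P. Pradhan and K. Rajawat, *Hinge-proximal stochastic gradient methods for convex optimization with functional constraints*, arXiv:2512.13017, 2025.
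- R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
- A. Shapiro and T. Homem-de-Mello, *On the rate of convergence of optimal solutions of Monte Carlo approximations of stochastic programs*, SIAM Journal on Optimization, 11, 2000.
- N. K. Singh and I. Necoara, *Stochastic halfspace approximation method for convex optimization with nonsmooth functional constraints*, arXiv:2412.02338, 2024.
- T. Strohmer and R. Vershynin, *A randomized Kaczmarz algorithm with exponential convergence*, Journal of Fourier Analysis and Applications, 15, 2009.
- J. Tropp, *User-friendly tail bounds for sums of random matrices*, Foundations of Computational Mathematics, 12, 2012.
- M. Wang and D. Bertsekas, *Stochastic first-order methods with random constraint projection*, SIAM Journal on Optimization, 26, 2016.
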